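\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ne}{N^{(e)}_\alpha}
\newcommand{\Ws}{W^{*}_\alpha}
\newcommand{\tail}{\overline{\rho}}

\title{A short proof of the Caron--Fox sparsity theorem\\
using planar Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caron and Fox attached a growing random graph to a completely random measure.
They proved that the graph is dense if the measure has finite activity, and
sparse if it has infinite activity and finite mean, with an explicit exponent
under regular variation. We give a short proof of this theorem. The whole graph
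process is read off one unit-rate Poisson process in the plane. The edges are
then bounded above by the number of Poisson points in a square, and the nodes
are bounded below by the number of points of a second unit-rate Poisson process
in a rectangle. Chebyshev's inequality and the classical strong law of large
numbers finish the proof. A separate short argument removes the finite-mean
hypothesis. In particular the stable process yields a sparse graph, as Caron and
Fox conjectured.

\medskip\noindent
\textbf{MSC:} Primary 05C80; secondary 60G51, 60G55.\\
\textbf{Keywords:} sparse random graphs, completely random measure, Poisson
process, subordinator.
\end{abstract}

\section{Introduction}\label{sec:intro}

In most large networks only a small fraction of the possible edges is present,
and a random graph model for such data should reproduce this. The classical
exchangeable models cannot: by the theorem of \citet{Aldous1981} and
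\citet{Hoover1979}, an infinite exchangeable adjacency matrix describes a graph
that is dense or has no edges.

\citet{CaronFox} obtained sparsity by asking for exchangeability of a point
process on $\R_+^2$ instead. Their nodes are the atoms of a completely random
measure (CRM) $W=\sum_i w_i\delta_{\theta_i}$. Distinct nodes $i$ and $j$ are
joined with probability $1-e^{-2w_iw_j}$, and one observes the edges among the
nodes with $\theta_i\le\alpha$. Their main result, Theorem~\ref{th:main} below,
relates the sparsity of this graph as $\alpha\to\infty$ to the small jumps of
$W$.

The difficulty in proving it is dependence. Edges share weights, and whether a
node is observed depends on the weights of all the others. The original proof
uses the Aldous--Hoover theorem, strong laws for $U$- and $V$-statistics, a
martingale strong law, a splitting of the nodes into two independent classes,
and a Tauberian theorem. The later route of \citet{CPR2023}, which gives finer
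results, goes through variance estimates for the numbers of edges and nodes.

We avoid estimating the dependence at all. Lay the weights end to end along both
axes, and let a unit-rate Poisson process $\Pi$ fall on the resulting grid
(Figure~\ref{fig:grid}). Its points are the directed edges. The lowest points of
the columns form, after a change of coordinates, another unit-rate Poisson
process $\Pi'$ when $W$ has infinite activity. With $\Ws=W([0,\alpha])$ and
$\psi$ the Laplace exponent of $W$, we obtain for all $\alpha$ simultaneously
\begin{equation}\label{eq:idea}
\#\text{edges}\le\Pi\bigl([0,\Ws]^2\bigr),\qquad
\#\text{nodes}\ge\Pi'\bigl([0,\alpha]\times[0,\psi(\Ws)]\bigr).
\end{equation}
Almost surely, \emph{every} rectangle $[0,s]\times[0,t]$ with long sides
contains a number of Poisson points comparable to its area. So it does not
matter that the rectangles in \eqref{eq:idea} are random, or that the second one
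depends on $\Pi'$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.85]
\fill[blue!10] (0,0) rectangle (3.6,3.6);
\foreach \c in {1.3,1.6,2.7,3.0,3.6,4.6}{
  \draw[gray] (\c,0)--(\c,5);
  \draw[gray] (0,\c)--(5,\c);}
\draw[->,thick] (0,0)--(5.3,0);
\draw[->,thick] (0,0)--(0,5.3);
\foreach \x/\y in {0.9/2.1,0.3/3.3,2.4/2.3,1.9/4.0,4.1/1.0,4.3/3.9,0.8/4.4}{
  \fill (\x,\y) circle (1.6pt);}
\foreach \x/\y in {0.5/0.7,1.45/4.2,2.1/0.4,2.85/4.8,3.3/1.9}{
  \fill (\x,\y) circle (1.6pt);
  \draw[red,thick] (\x,\y) circle (3.4pt);}
\node[below] at (0.65,0) {$I_i$};
\node[left] at (0,2.15) {$I_j$};
\node[below] at (3.6,0) {$\Ws$};
\node[left] at (0,3.6) {$\Ws$};
\end{tikzpicture}
\caption{Node $i$ is an interval $I_i$ of length $w_i$, and a point in
$I_i\times I_j$ is an edge from $i$ to $j$. The shaded square is the observed
graph. A column meeting the square gives an observed node whenever its lowest
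point (circled) lies in the square.}
\label{fig:grid}
\end{figure}

The resulting proof has three features.
\begin{itemize}
\item \textbf{Elementary tools.} It uses the marking theorem for Poisson
processes, the strong law for i.i.d.\ variables, Chebyshev's inequality and the
Borel--Cantelli lemma. The only variance needed is that of a Poisson variable.
\item \textbf{Full strength.} It gives all three assertions of the theorem
almost surely, together with Caron and Fox's two growth theorems for edges and
nodes.
\item \textbf{Heavy tails.} With one more estimate it covers CRMs of infinite
mean, which the original proof excludes.
\end{itemize}

Section~\ref{sec:background} lists the standard facts we use.
Section~\ref{sec:model} recalls the model and gives the planar construction. The
results are stated in Section~\ref{sec:properties}, specialized in
Section~\ref{sec:special}, and compared with earlier work in
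Section~\ref{sec:discussion}. Appendices~\ref{app:proofs} and~\ref{app:lemma}
prove the main theorem, and Appendix~\ref{app:heavy} treats infinite means.

\section{Background}\label{sec:background}

\subsection{Completely random measures}

Throughout, $\rho$ is a nonzero measure on $(0,\infty)$ with
$\int(1-e^{-w})\rho(dw)<\infty$. Let $(\theta_i,w_i)$ be the points of a Poisson
process on $\R_+\times(0,\infty)$ with mean measure $d\theta\,\rho(dw)$. The
associated CRM is $W=\sum_iw_i\delta_{\theta_i}$. Almost surely the $\theta_i$
are distinct and $\Ws=W([0,\alpha])$ is finite for all $\alpha$. The tail
intensity, Laplace exponent and mean are
\[
\tail(x)=\rho((x,\infty)),\qquad
\psi(t)=\int(1-e^{-wt})\rho(dw),\qquad
m=\int w\,\rho(dw)\in(0,\infty].
\]
Thus $m=\E[W_1^*]=\lim_{t\to0}\psi'(t)$. The CRM has \emph{finite activity} if
$\tail(0)<\infty$, and \emph{infinite activity} otherwise.

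The function $\psi$ is continuous, concave and strictly increasing, with
$\psi(0)=0$. Restricting its integral to $w>1/t$ gives
\begin{equation}\label{eq:psi}
\psi(t)\ge(1-e^{-1})\,\tail(1/t).
\end{equation}
Under infinite activity, $\psi$ is therefore an increasing bijection of $\R_+$.

\subsection{Strong law and marking}

Let $H_\alpha(x)=\#\{i:\theta_i\le\alpha,\ w_i>x\}$, where $x\ge0$ is fixed and
$\tail(x)<\infty$. Both $\Ws$ and $H_\alpha(x)$ are nondecreasing in $\alpha$,
with i.i.d.\ increments over unit intervals. The strong law of large numbers for
nonnegative variables gives
\begin{equation}\label{eq:slln}
\Ws/\alpha\to m,\qquad H_\alpha(x)/\alpha\to\tail(x)
\qquad\text{almost surely as }\alpha\to\infty.
\end{equation}

We use the marking and mapping theorems in the following form
\citep[Chapter~5]{LastPenrose}. Suppose that, given $W$, the atoms receive
independent marks $y_i$ with laws $K(w_i,\cdot)$, for a fixed probability kernel
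$K$. Then the points $(\theta_i,y_i)$ form a Poisson process with mean measure
$d\theta\int K(w,dy)\rho(dw)$.

\section{Statistical network model}\label{sec:model}

\subsection{Directed multigraphs and undirected graphs}

Given $W$, the directed multigraph has $n_{ij}$ edges from $i$ to $j$, where the
$n_{ij}$ are independent Poisson variables with means $w_iw_j$. The undirected
graph $Z$ contains the edge $\{i,j\}$ if $n_{ij}+n_{ji}>0$. Loops are allowed.

\paragraph{Graph restrictions.}
The graph $Z_\alpha$ consists of the edges of $Z$ with
$\theta_i,\theta_j\le\alpha$ and of their endpoints. It has $\Ne$ edges and
$N_\alpha$ nodes. Clearly $\Ne\le N_\alpha^2$.

\subsection{Planar construction}\label{sec:planar}

Give node $i$ the interval
\[
I_i=(W^*_{\theta_i}-w_i,\ W^*_{\theta_i}]
\]
over which $\alpha\mapsto\Ws$ jumps at time $\theta_i$. These intervals are
disjoint. Those with $\theta_i\le\alpha$ lie in $[0,\Ws]$ and have total length
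$\Ws$, and the others lie in $(\Ws,\infty)$. As $\Ws\to\infty$, they cover
$\R_+$ up to a Lebesgue-null set.

Let $\Pi$ be a unit-rate Poisson process on $\R_+^2$, independent of $W$, and
set
\[
n_{ij}=\Pi(I_i\times I_j).
\]
Given $W$, these are independent Poisson variables with means $w_iw_j$. The
entire process $(Z_\alpha)_{\alpha\ge0}$ therefore has the required law, and we
work with this version. Almost surely each point of $\Pi$ lies in some
$I_i\times I_j$. Hence, for all $\alpha$ simultaneously,
\begin{equation}\label{eq:square}
\begin{gathered}
\text{the directed edges $i\to j$ with $\theta_i,\theta_j\le\alpha$}\\
\text{are exactly the points of $\Pi$ in $[0,\Ws]^2$.}
\end{gathered}
\end{equation}

\section{General properties}\label{sec:properties}

\subsection{Sparsity}

\begin{definition}[Regular variation]
The CRM is regularly varying with index $\sigma\in(0,1)$ if
$\tail(x)\sim\ell(1/x)x^{-\sigma}$ as $x\downarrow0$, where $\ell$ is a positive
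function with $\ell(at)/\ell(t)\to1$ as $t\to\infty$ for each $a>0$.
\end{definition}

The following is Theorem~5 of \citet{CaronFox}. The asymptotic notation is
recalled in Appendix~\ref{app:notation}.

\begin{theorem}[Caron and Fox]\label{th:main}
The following hold almost surely as $\alpha\to\infty$.
\begin{enumerate}
\item[(i)] If $W$ has finite activity, then $\Ne=\Theta(N_\alpha^2)$.
\item[(ii)] If $W$ has infinite activity and $m<\infty$, then
$\Ne=o(N_\alpha^2)$.
\item[(iii)] If $W$ is regularly varying with index $\sigma$,
$\lim_{t\to\infty}\ell(t)\in(0,\infty]$ and $m<\infty$, then
$\Ne=O\bigl(N_\alpha^{2/(1+\sigma)}\bigr)$.
\end{enumerate}
\end{theorem}

Like Caron and Fox, we deduce it from one growth estimate for edges and one for
nodes. The next two statements contain their Theorems~6 and~7, and are proved in
Appendix~\ref{app:proofs}.

\begin{theorem}\label{th:edges}
Almost surely $\Ne=\Omega(\alpha^2)$. If $m<\infty$, then
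$\Ne=\Theta(\alpha^2)$ almost surely.
\end{theorem}

\begin{theorem}\label{th:nodes}
If $W$ has finite activity, then $N_\alpha=\Theta(\alpha)$ almost surely. If $W$
has infinite activity, then almost surely
\begin{equation}\label{eq:nodes}
N_\alpha=\Omega\bigl(\alpha\,\psi(\Ws)\bigr),
\end{equation}
and in particular $N_\alpha/\alpha\to\infty$. If $W$ is regularly varying with
index $\sigma$ and $\lim_{t\to\infty}\ell(t)>0$, then almost surely
$N_\alpha=\Omega\bigl(\alpha(\Ws)^\sigma\bigr)$, and in particular
$N_\alpha=\Omega(\alpha^{1+\sigma})$.
\end{theorem}

\subsection{Infinite mean}

The original statement does not repeat the hypothesis $m<\infty$ in part (iii),
although its proof uses it. The next result, proved in Appendix~\ref{app:heavy},
shows that the statement is true on either reading.

\begin{theorem}\label{th:heavy}
The conclusions of Theorem~\ref{th:main}(ii) and (iii) also hold when
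$m=\infty$.
\end{theorem}

\section{Special case: generalized gamma process}\label{sec:special}

Let $\rho(dw)=w^{-1-\sigma}e^{-\tau w}\,dw/\Gamma(1-\sigma)$, where either
$\sigma\le0$ and $\tau>0$, or $0<\sigma<1$ and $\tau\ge0$. The activity is
finite exactly when $\sigma<0$. For $0<\sigma<1$ we have
$\tail(x)\sim x^{-\sigma}/(\sigma\Gamma(1-\sigma))$ as $x\downarrow0$.
Theorems~\ref{th:main} and~\ref{th:heavy} thus cover the whole parameter range.

\begin{corollary}
For the generalized gamma process, almost surely,
\[
\Ne=\begin{cases}
\Theta(N_\alpha^2)&\text{if }\sigma<0,\\
o(N_\alpha^2)&\text{if }\sigma=0,\\
O\bigl(N_\alpha^{2/(1+\sigma)}\bigr)&\text{if }0<\sigma<1.
\end{cases}
\]
\end{corollary}

For $\tau>0$ this is Theorem~10 of \citet{CaronFox}. The case $\tau=0$ is the
stable process, for which sparsity is conjectured in their Remark~11.

\section{Discussion}\label{sec:discussion}

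From \citet{CaronFox} we keep the plan of treating edges and nodes separately,
the bound of undirected edges by directed ones, and the idea of counting nodes
with an outgoing edge by means of $\psi$. To obtain a conditionally Poisson
count, they consider only edges from one half of the nodes to the other half.
Here the process $\Pi'$ makes this splitting unnecessary, and one estimate,
Lemma~\ref{lem:rect}, handles both edges and nodes. A multivariate version of
the theorem, also with finite means, is due to \citet{TMC2020}.

The model belongs to the wider class of graphex, or graphon, processes
\citep{VeitchRoy,BCCH2018}. \citet[Theorem~5.6]{VeitchRoy} prove the
dense/sparse dichotomy for integrable graphexes. That result corresponds to
parts (i) and (ii), and does not give the exponent in (iii). \citet{Janson2017}
suggested a reverse martingale proof of the strong law for the number of edges.
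\citet{CPR2023} find exact asymptotics for edges, nodes and degrees, using the
Slivnyak--Mecke formula, variance bounds and the theory of regular variation.
Their application to the present model assumes $m<\infty$. These works treat
general connection probabilities. Our argument relies on the product form
$w_iw_j$, and we have not sought exact constants.

The ingredients of our construction are classical in the study of random
partitions. Representing weights by intervals is the paintbox of
\citet{Kingman1978}. Filling boxes by a Poisson process is the occupancy scheme
of \citet{Karlin1967}, and \citet{GPY2006} count the gaps of a transformed
subordinator that are hit by a sample. Marking a jump $w_i$ with an exponential
variable of rate $w_i$ is a standard device in size-biased sampling; see
\citet{PPY1992}. \citet{BloemReddy2017} relates the Caron--Fox graph to the
paintbox through edge-exchangeable graphs; see also
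\citet[Section~5.1]{Janson2018}. The contribution here is to combine these
devices into the pathwise bounds \eqref{eq:idea}, valid for all $\alpha$ at
once, and to derive from them the sparsity theorem and its extension to infinite
means.

\appendix

\section{Proofs of the sparsity results}\label{app:proofs}

\subsection{Notation}\label{app:notation}

Asymptotic relations between random quantities hold almost surely as
$\alpha\to\infty$. We write $X_\alpha=O(Y_\alpha)$, or
$Y_\alpha=\Omega(X_\alpha)$, if $\limsup X_\alpha/Y_\alpha<\infty$. We write
$\Theta$ when both $O$ and $\Omega$ hold, and $X_\alpha=o(Y_\alpha)$ if
$X_\alpha/Y_\alpha\to0$. For a point process $\Xi$ on $\R_+^2$, let
$\Xi(s,t)=\Xi([0,s]\times[0,t])$.

\subsection{Proof of Theorem \ref{th:edges}}

By \eqref{eq:square} and Lemma~\ref{lem:rect}, for all large $\alpha$,
\[
\Ne\le\Pi(\Ws,\Ws)\le6(\Ws)^2 .
\]
By \eqref{eq:slln}, this is $O(\alpha^2)$ if $m<\infty$.

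For the lower bound, choose $\varepsilon>0$ with $\tail(\varepsilon)>0$. List
the intervals $I_i$ longer than $\varepsilon$ from left to right, and let
$J_1,J_2,\dots$ be their initial segments of length $\varepsilon$. Given $W$,
the events $\{\Pi(J_k\times J_l)>0\}$, $k<l$, are independent with common
probability $q=1-e^{-\varepsilon^2}$. Order them by increasing $l$. By the
strong law, $(q+o(1))\binom n2$ of those with $l\le n$ occur. For
$n=H_\alpha(\varepsilon)$ they give distinct edges of $Z_\alpha$. Since
$H_\alpha(\varepsilon)\sim\alpha\tail(\varepsilon)$, we get
$\Ne=\Omega(\alpha^2)$.\qed

\subsection{Proof of Theorem \ref{th:nodes}}

Under finite activity, $(\Ne)^{1/2}\le N_\alpha\le H_\alpha(0)$. The left side
is $\Omega(\alpha)$ by Theorem~\ref{th:edges}, and the right side is $O(\alpha)$
by \eqref{eq:slln}.

Under infinite activity, let $h_i$ be the height of the lowest point of $\Pi$ in
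the column $I_i\times\R_+$. The columns are disjoint and have widths $w_i$. So,
given $W$, the $h_i$ are independent exponential variables with rates $w_i$. By
the marking theorem,
\[
\Pi'=\sum_i\delta_{(\theta_i,\psi(h_i))}
\]
is a Poisson process, and
\[
\E\bigl[\Pi'(s,\psi(t))\bigr]
=\E\bigl[\#\{i:\theta_i\le s,\ h_i\le t\}\bigr]
=s\int(1-e^{-wt})\rho(dw)=s\,\psi(t).
\]
As $\psi$ is a bijection of $\R_+$, the process $\Pi'$ has unit rate on
$\R_+^2$.

If $\theta_i\le\alpha$ and $h_i\le\Ws$, then the lowest point of column $i$ lies
in $[0,\Ws]^2$, so $i$ is a node of $Z_\alpha$ by \eqref{eq:square}. Since
$\psi(\Ws)\to\infty$, Lemma~\ref{lem:rect} gives, for all large $\alpha$,
\[
N_\alpha\ge\Pi'\bigl(\alpha,\psi(\Ws)\bigr)\ge\tfrac18\,\alpha\,\psi(\Ws).
\]
This proves \eqref{eq:nodes} and $N_\alpha/\alpha\to\infty$.

Under regular variation with $\lim\ell>0$, the activity is infinite, and
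\eqref{eq:psi} gives $\psi(t)\ge ct^\sigma$ for some $c>0$ and all large $t$.
Hence $N_\alpha=\Omega(\alpha(\Ws)^\sigma)$. Finally $\Ws=\Omega(\alpha)$ by
\eqref{eq:slln}.\qed

\subsection{Proof of Theorem \ref{th:main}}

In case (i), $\Ne=\Omega(\alpha^2)$ and $\Ne\le N_\alpha^2=O(\alpha^2)$. In
cases (ii) and (iii), $\Ne=O(\alpha^2)$, while $\alpha=o(N_\alpha)$ and
$\alpha=O\bigl(N_\alpha^{1/(1+\sigma)}\bigr)$, respectively.\qed

\section{Technical lemma}\label{app:lemma}

\begin{lemma}\label{lem:rect}
Let $\Xi$ be a unit-rate Poisson process on $\R_+^2$. Almost surely there is
$r<\infty$ such that
\[
st/8\le\Xi(s,t)\le6st\qquad\text{for all }s,t\ge r.
\]
\end{lemma}

\begin{proof}
For integers $j,k\ge0$, Chebyshev's inequality shows that
\[
\tfrac12\,2^{j+k}\le\Xi(2^j,2^k)\le\tfrac32\,2^{j+k}
\]
fails with probability at most $4\cdot2^{-j-k}$. By the Borel--Cantelli lemma,
it almost surely fails for only finitely many pairs $(j,k)$. Now place each of
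$s$ and $t$ between consecutive powers of $2$, and use that $\Xi(s,t)$ is
nondecreasing in both arguments.
\end{proof}

\section{Proof of the result on infinite means}\label{app:heavy}

We prove Theorem~\ref{th:heavy}; nothing above depends on this appendix. Assume
infinite activity and $m=\infty$. Then $\tail(1)>0$ and $\Ws/\alpha\to\infty$.
Theorem~\ref{th:nodes} needs no moment assumption, so only the upper bound on
edges has to be replaced. We show that
\begin{equation}\label{eq:heavy}
\Ne=O\bigl(\alpha^2\,\psi(\Ws/\alpha)\bigr).
\end{equation}

\paragraph{Edges.}
Call node $i$ \emph{heavy} if $w_i>1$, and \emph{light} otherwise. There are
$H=H_\alpha(1)=\Theta(\alpha)$ heavy nodes in $[0,\alpha]$, and hence
$O(\alpha^2)$ edges among them. The graph on the light nodes is the model built
from the restriction of $\rho$ to $(0,1]$. This restriction has finite mean, so
that graph also has $O(\alpha^2)$ edges, by Theorem~\ref{th:edges}.

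It remains to count the edges between heavy and light nodes. Let
$v_1,v_2,\dots$ be the heavy weights in order of location. For an integer
$n\ge1$, let $d_k(n)$ be the number of light neighbours of the $k$th heavy node
that are located in $[0,n]$. Condition on the heavy atoms of $W$, which are
independent of the light atoms. By the marking theorem, $d_k(n)$ is then Poisson
with mean
\[
n\int_{(0,1]}(1-e^{-2v_kw})\rho(dw)\le\mu:=n\psi(2v_k).
\]
Markov's inequality for $e^{d_k(n)}$ bounds the conditional probability of
$d_k(n)>3\mu$ by
\[
e^{(e-1)\mu-3\mu}\le e^{-\mu}\le e^{-n\psi(2)}.
\]
Since $\sum_nn^2e^{-n\psi(2)}<\infty$, almost surely $d_k(n)\le3n\psi(2v_k)$ for
all large $n$ and all $k\le n^2$. Take $n=\lceil\alpha\rceil$, so that $H\le
n^2$ for large $\alpha$. By Jensen's inequality, the number of heavy--light
edges of $Z_\alpha$ is then at most
\[
3n\sum_{k\le H}\psi(2v_k)\le3nH\,\psi(2\Ws/H)
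=O\bigl(\alpha^2\psi(\Ws/\alpha)\bigr).
\]
The last step uses $H=\Theta(\alpha)$ and $\psi(ct)\le\max(c,1)\psi(t)$, which
holds because $\psi$ is increasing and concave with $\psi(0)=0$. This proves
\eqref{eq:heavy}.

\paragraph{Sparsity.}
For $\alpha\ge1$ we have $\psi(\Ws/\alpha)\le\psi(\Ws)$. By \eqref{eq:nodes} and
\eqref{eq:heavy}, the ratio $\Ne/N_\alpha^2$ is $O(1/\psi(\Ws))$, and so tends
to $0$.

\paragraph{Regular variation.}
Put $p=2\sigma/(1+\sigma)\in(\sigma,1)$. As $x\downarrow0$ we have
$\tail(x/2)/\tail(x)\to2^\sigma<2^p$, so the ratio test gives
\[
C:=\int_{(0,1]}w^p\rho(dw)\le\sum_{k\ge0}2^{-kp}\,\tail(2^{-k-1})<\infty .
\]
Since $1-e^{-u}\le\min(1,u^p)$, it follows that $\psi(t)\le\tail(1)+Ct^p$. Now
$2-p=2/(1+\sigma)$, so \eqref{eq:heavy} and Theorem~\ref{th:nodes} give
\[
\Ne=O\bigl(\alpha^{2-p}(\Ws)^p\bigr)
=O\Bigl(\bigl(\alpha(\Ws)^\sigma\bigr)^{2/(1+\sigma)}\Bigr)
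=O\bigl(N_\alpha^{2/(1+\sigma)}\bigr).
\]
This completes the proof.\qed

\end{document}
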